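\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\begin{document}
\title{The Number of Valid Composite Policies in Target Class Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Valid Composite Policies in Target Class Classification}
\institute{}
\maketitle
\begin{abstract}
A policy of target class classification is valid when its transition graph is a tree oriented towards the target class. Given $m$ valid policies on $n$ non-target classes, one can form $m^n$ composite policies by letting every class adopt the rule of one of them. The structural description of Aslanyan and Sahakyan shows that a composite may contain cycles. In this paper we ask how many composites must stay valid. We prove that there are always at least $2(m/2)^n$ of them, and that the base $m/2$ is the best possible for every even $m$. For three policies the minimum has the exact order $4^{n/3}$. The same statements hold for the least number of spanning arborescences in a rooted $m$-arc-connected digraph, where known inequalities give a base of about $m/\mathrm{e}$. If the classes choose their policies independently from a common distribution, then the worst-case probability of a valid composite lies between $2^{1-n}$ and $O(2^{-n}\log^2 n)$. The construction behind the last estimate shows that the bound $(n+1)(m/2)^n$, known for undirected graphs and Eulerian digraphs, fails for rooted digraphs by a factor of order at least $n/\log^2 n$.
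\end{abstract}

\section{Introduction}

This paper considers a quantitative question about Target Class Classification ({\bf TCC}) \cite{AGS,AS}. In that model each class prescribes an action, the action moves the object to a new class, and the process has to end in a distinguished target class. In the medical interpretation the classes are conditions of a patient, and a classifier, or policy, is the treatment standard of an institution. Aslanyan and Sahakyan \cite{AS} describe the joint transition graph of several institutions and raise the problem of combining their standards into one.

The most direct combination takes the rule of one institution in one class, the rule of another in the next class, and so on. Even when all institutions are faultless, the result may send a patient around a cycle forever. The description in \cite{AS} locates one correct tree in the joint graph and warns that the other transitions can create such defects. We determine how far this guarantee can be strengthened. Let $N(n,m)$ be the least possible number of valid composites of $m$ valid policies on $n$ non-target classes. Let $p(n)$ be the infimum of the probability of a valid composite, when the classes choose independently, by one common distribution, among any number of valid policies. We prove that
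\begin{align}
2(m/2)^n\ &\le\ N(n,m)\ \le\ (n+1)(m/2)^n &&\text{for even } m, \label{even}\\
3\cdot 4^{(n-1)/3}\ &\le\ N(n,3)\ \le\ 13\cdot 4^{(n-1)/3}, \label{three}\\
2\cdot 2^{-n}\ &\le\ p(n)\ \le\ C(\log_2 n)^2\,2^{-n} &&\text{for } n\ge 128, \label{prob}
\end{align}
where $C$ is an absolute constant. The lower bound in (\ref{even}) also holds for odd $m\ge3$. Thus the valid fraction of composites never drops below $2^{1-n}$, however many institutions take part.

The problem has two close relatives. The first is the counting of common bases of two matroids, of which oriented spanning trees are a special case. The strongest general bound on $N(n,m)$ that we could extract from the literature comes from there. Apply the inequality of Anari and Oveis Gharan \cite[Theorem 1.1]{AO} to the graphic matroid and the out-degree partition matroid, with all marginals equal to $1/m$, and estimate the graphic factor by the entropy inequality of Anari, Oveis Gharan and Vinzant \cite[Theorem 5.2]{AOV}. This gives
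\[
N(n,m)\ \ge\ \left(\frac{(m-1)^{m-1}}{m^{m-2}}\right)^{n},\qquad p(n)\ge \mathrm{e}^{-n}.
\]
The same expression is Schrijver's bound for perfect matchings of regular bipartite graphs, where its base is optimal \cite{Sch}. For oriented trees it is not optimal: we replace $4/3$ by $4^{1/3}$ for $m=3$, $27/16$ by $2$ for $m=4$, and asymptotically $m/\mathrm{e}$ by $m/2$.

The second relative is the undirected problem. Ok and Thomassen \cite{OT} proved that an $m$-edge-connected multigraph on $n+1$ vertices has at least $(n+1)(m/2)^n$ spanning trees; see also the earlier reliability bound of Lomonosov and Polesskii \cite{LP}. An Eulerian digraph on $n+1$ vertices has at least $2^{-n}$ times as many spanning trees oriented to a given root as its underlying multigraph has spanning trees \cite[Theorem 3.6]{BCM}. Hence the bound $(n+1)(m/2)^n$ holds for $m$-arc-connected Eulerian digraphs too. Transition graphs need not have balanced degrees, so this reduction does not cover them. In fact the bound itself is false for them, as the construction for (\ref{prob}) will show.

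Section 2 defines the problem and lists the supporting statements P1--P3. Section 3 recalls two results of \cite{AS} and then presents three new theorems: a lower bound in an exact weighted form (Theorem \ref{lower}), examples for a fixed number of policies (Theorem \ref{fixed}), and the construction with a squared logarithm (Theorem \ref{logs}). The Conclusion names the gaps that remain.

\section{Composite policies and the related technique}

Let $V$ be a set of $n\ge1$ classes and let $v_0\notin V$ be the target class. A \emph{policy} is a map $A:V\to V\cup\{v_0\}$. Its graph has the arcs $(v,A(v))$. The policy \emph{leads $v$ to the target} if iterating it from $v$ reaches $v_0$, and it is \emph{valid} if it leads every class to the target.

Let $A_1,\ldots,A_m$ be policies, not necessarily distinct. A \emph{composite} is a choice $c:V\to\{1,\ldots,m\}$. It is valid if the policy $v\mapsto A_{c(v)}(v)$ is valid. Different choices are counted separately even if they produce the same transitions. We study two quantities.
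\begin{itemize}
\item {\bf Counting.} For $m\ge2$, $N(n,m)$ is the minimum number of valid composites over all $m$-tuples of valid policies.
\medskip
\item {\bf Random choice.} Given probabilities $\lambda_1,\ldots,\lambda_m$ with sum $1$, every class $v$ independently takes $c(v)=i$ with probability $\lambda_i$. The choice is made once and is kept on later visits. Let $P$ be the probability that $c$ is valid. Then $p(n)$ is the infimum of $P$ over all $m$, all valid $A_1,\ldots,A_m$ and all $\lambda$.
\end{itemize}

\subsection{Joint transition graphs, definitions, properties}
\subsubsection{Joint Transition Graphs}
We work with loopless directed multigraphs on $V\cup\{v_0\}$ in which no arc leaves $v_0$. Arcs entering $v_0$ are \emph{target arcs}, and the others are \emph{inner arcs}. An \emph{in-branching} (spanning arborescence) is a spanning tree oriented towards its root, which is $v_0$ unless stated otherwise. For $S\subseteq V$, let $d^+(S)$ be the number of arcs leaving $S$. We use the theorem of Edmonds \cite{Ed73}.

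\medskip
{\bf P1.} A multigraph has $m$ arc-disjoint in-branchings if and only if $d^+(S)\ge m$ for every nonempty $S\subseteq V$.
\medskip

Call $G$ an \emph{$m$-graph} if it satisfies this condition and every class has out-degree exactly $m$. By P1, the $m$-graphs are precisely the joint graphs of $m$ valid policies, with parallel arcs retained. Valid composites correspond bijectively to their in-branchings. By P1 and Menger's theorem, $N(n,m)$ is also the least number of in-branchings in a \emph{rooted $m$-arc-connected} multigraph, that is, one with $m$ arc-disjoint paths from each class to $v_0$.

\subsubsection{Weights and Tight Sets}
Give each arc $e$ a weight $w_e>0$. The weight of a set of arcs is the product of their weights, and $\tau(G,w)$ denotes the total weight of the in-branchings of $G$.

Fix a class $u$. Consider the cycle-free selections of one outgoing arc at every class other than $u$. In such a selection every path ends at $u$ or at $v_0$. Let $\tau_u(v)$ be the total weight of the selections in which the path from $v$ ends at $v_0$. These are exactly the selections that an arc $(u,v)$ completes to an in-branching, which gives the next statement.

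\medskip
{\bf P2.} We have $\tau(G,w)=\sum_{e\text{ leaving }u}w_e\,\tau_u(\mathrm{head}(e))$. The numbers $\tau_u(v)$ do not depend on the arcs leaving $u$, and $\tau_u(v)\le\tau_u(v_0)$ for all $v$.
\medskip

A set $S\subseteq V$ in an $m$-graph is \emph{tight} if $d^+(S)=m$. A tight set is \emph{proper} if $2\le|S|\le n-1$.

\medskip
{\bf P3.} If $S$ is tight and an arc $e$ leaves $S$, then the induced graph $G[S]$ has an in-branching rooted at the tail of $e$.
\medskip

Indeed, let $X$ consist of the vertices of $S$ that cannot reach the tail of $e$ inside $G[S]$. Every arc leaving $X$ leaves $S$ and differs from $e$. Hence $d^+(X)\le m-1$, and $X$ is empty.

\section{Bounds on Valid Composites}

The following facts are contained in Theorems 1 and 2 of \cite{AS}, which extend \cite{AGS}.

\medskip
{\bf T1.} The graph of one policy consists of a tree oriented to $v_0$ and, possibly, of further components. Each of these is a loop or an oriented cycle with trees directed to it.

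{\bf T2.} In the joint graph of several policies, the classes that can reach $v_0$ form a core, which is spanned by a tree oriented to $v_0$. The other arcs of the core may close oriented cycles.
\medskip

For valid policies the core is the whole graph. Our first theorem bounds from below the number of composites that avoid all the additional components of T1. Put
\[
m_-=\lfloor m/2\rfloor,\qquad m_+=\lceil m/2\rceil,\qquad b_m=\left(m_-^{\,m_-}\,m_+^{\,m_+}\right)^{1/m}.
\]
Thus $b_m=m/2$ for even $m$, and $b_3=4^{1/3}$. For every $m\ge2$,
\begin{equation}\label{bm}
m/2\ \le\ b_m\ \le\ m_+\ \le\ 2m/3,
\end{equation}
where the first inequality follows from the convexity of $y\ln y$.

\begin{theorem}\label{lower}
Let $m\ge2$, and let $G$ be an $m$-graph with $n$ classes and positive arc weights $w$. Then
\begin{equation}\label{main}
\tau(G,w)\ \ge\ m\,b_m^{\,n-1}\prod_{e}w_e^{1/m}.
\end{equation}
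For every $n$ and $m$, the coefficient $m\,b_m^{\,n-1}$ in this weighted inequality is the largest possible. In particular, $N(n,m)\ge m\,b_m^{\,n-1}\ge2(m/2)^n$.
\end{theorem}

The weights are what makes an induction possible. This strengthening is in the spirit of the capacity inequalities of Gurvits \cite{Gu}. Contraction with adjusted arc weights goes back to the optimum branching algorithm \cite{Ed67}, and linearity in a single row is a classical tool for minimizing permanents \cite{MN}. Here linearity is used to move arcs until a contraction becomes available.

\begin{proof}
We use induction on $n$. For $n=1$ there are just $m$ target arcs, and (\ref{main}) is the inequality of arithmetic and geometric means (AM--GM). Let $n\ge2$ and write $b=b_m$.

\medskip
$\alpha)$ \emph{The inequality holds if there is a proper tight set $S$.} Let $s=|S|$. Let $F$ be the set of the $m$ arcs leaving $S$, and let $E_S$ be the set of arcs with both ends in $S$. For $e\in F$, denote by $W_e$ the total weight of the in-branchings of $G[S]$ rooted at the tail of $e$. By P3, $W_e>0$.

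First form a graph on $S\cup\{v_0\}$ from $E_S$ and $F$, redirecting all arcs of $F$ to $v_0$. It is an $m$-graph with $s<n$ classes. Keep the weights on $E_S$ and give $e\in F$ the weight $t/W_e$, where $t>0$. The in-branchings with exactly one target arc have total weight $mt$, and the others contribute $O(t^2)$ as $t\to0$. By induction,
\[
mt+O(t^2)\ \ge\ m\,b^{s-1}\,t\prod_{e\in F}W_e^{-1/m}\prod_{e\in E_S}w_e^{1/m}.
\]
Dividing by $mt$ and letting $t\to0$, we obtain
\begin{equation}\label{inside}
\prod_{e\in F}W_e^{1/m}\ \ge\ b^{s-1}\prod_{e\in E_S}w_e^{1/m}.
\end{equation}

Next delete $E_S$ from $G$ and contract $S$ to one class. The result $G/S$ is an $m$-graph with $n-s+1<n$ classes. Put $w'_e=w_eW_e$ for $e\in F$, and $w'_e=w_e$ for its other arcs. An in-branching of $G/S$ uses exactly one arc $e\in F$. Adding any in-branching of $G[S]$ rooted at the tail of $e$ gives an in-branching of $G$, and different pairs give different results. By induction and (\ref{inside}),
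\[
\tau(G,w)\ge\tau(G/S,w')\ge m\,b^{n-s}\prod_{e\notin E_S}w_e^{1/m}\prod_{e\in F}W_e^{1/m}\ge m\,b^{n-1}\prod_e w_e^{1/m}.
\]

\medskip
$\beta)$ \emph{Without proper tight sets, an arc can be moved.} A \emph{move} replaces the head of an arc leaving $u$ by a class $v\in V\setminus\{u\}$, keeping the weight. It does not change the right side of (\ref{main}). It lowers $d^+(S)$ by at most one, and only when $S$ contains $u$ and $v$ but not the old head. Such a set has at least two elements, and it can equal $V$ only if the moved arc was a target arc.

Suppose that the current $m$-graph has no proper tight set. Then moving an inner arc again gives an $m$-graph. So does moving a target arc, provided that $d^+(V)>m$.

\medskip
$\gamma)$ \emph{Reduction to a cycle.} We make a finite sequence of moves, one arc at a time, none of which increases $\tau$. If a proper tight set is present at any moment, we stop. Point $\alpha)$ then proves (\ref{main}) for the current graph, and hence for the original one.

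Treat the classes in any order. On coming to $u$, choose $g(u)\in V\setminus\{u\}$ that minimizes $\tau_u$ in the current graph, and move all inner arcs leaving $u$ to the head $g(u)$. By P2 these moves do not increase $\tau$. After all classes have been treated, and as long as $d^+(V)>m$, move some target arc $(u,v_0)$ to the head $g(u)$. These moves do not increase $\tau$ either, since $\tau_u(g(u))\le\tau_u(v_0)$ in every graph.

If we never stop, we reach an $m$-graph with exactly $m$ target arcs and no proper tight set, in which all inner arcs have the form $(u,g(u))$. The map $g$ has a cycle, with a vertex set $Z$ of size at least two. Only target arcs leave $Z$, so $m\le d^+(Z)\le d^+(V)=m$. Thus $Z$ is tight, and therefore $Z=V$.

\medskip
$\delta)$ \emph{The cycle.} It remains to prove (\ref{main}) for this last graph. Let $y_v$ be the number of inner arcs leaving $v$, and let $s_v$ be the sum of their weights. Then $v$ has $m-y_v$ target arcs, and $\sum_v y_v=m(n-1)$.

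For a target arc $e$ with tail $u$, the in-branchings whose only target arc is $e$ have total weight $w_e\prod_{v\ne u}s_v$. The factor $s_v$ occurs in exactly $y_v$ of these $m$ expressions. Apply AM--GM to the $m$ expressions and then to each sum $s_v$. With the convention $0^0=1$, this gives
\[
\tau(G,w)\ \ge\ m\prod_{e\text{ target}}w_e^{1/m}\prod_v s_v^{\,y_v/m}\ \ge\ m\prod_v y_v^{\,y_v/m}\prod_e w_e^{1/m}.
\]
If $n=2$, the two integers $y_v$ have sum $m$, and the convexity of $y\ln y$ gives $\prod_v y_v^{\,y_v/m}\ge b$. If $n\ge3$, convexity and (\ref{bm}) give
\[
\prod_v y_v^{\,y_v/m}\ \ge\ \left(\frac{m(n-1)}{n}\right)^{n-1}\ \ge\ (2m/3)^{n-1}\ \ge\ b^{n-1}.
\]
The induction is complete. Unit weights give the bound on $N(n,m)$.

\medskip
$\epsilon)$ \emph{Exactness of the coefficient.} Take classes $u_1,\ldots,u_n$ and put $u_0=u_{n+1}=v_0$. The \emph{path system} consists of $m_-$ copies of the policy $u_i\mapsto u_{i-1}$ and $m_+$ copies of the policy $u_i\mapsto u_{i+1}$. Give weight $1$ to the inner arcs, weight $t\,m_-^{1-n}$ to the target arcs of the first group, and weight $t\,m_+^{1-n}$ to those of the second. Then $\tau=mt+O(t^2)$, while the right side of (\ref{main}) equals $mt$. The ratio tends to $1$ as $t\to0$. $\square$
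\end{proof}

The lower bounds in (\ref{even}) and (\ref{three}) are now proved. The theorem also gives a guarantee for the realistic situation of \cite{AS}, in which the given policies have loops and cycles of their own.

\begin{corollary}
Let $A_1,\ldots,A_m$ be arbitrary policies with probabilities $\lambda_1,\ldots,\lambda_m$. Let $\pi_v$ be the total probability of those policies that lead $v$ to the target. Then
\[
P\ \ge\ 2^{1-n}\prod_{v\in V}\pi_v .
\]
In particular, $p(n)\ge2^{1-n}$.
\end{corollary}

\begin{proof}
Both sides are continuous in $\lambda$, so we may take $\lambda$ rational. We may also assume that all $\pi_v$ are positive. For $v\ne u$, let $x_{uv}$ be the probability that $u$ adopts the transition to $v$. Choose an integer $M\ge2$ for which all numbers $Mx_{uv}/\pi_u$ are integers, and take that many arcs from $u$ to $v$. This multigraph has exactly $M^nP/\prod_u\pi_u$ in-branchings.

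Let $S\subseteq V$ be nonempty, and let $z\in S$ have the largest $\pi_z$ in $S$. Each policy that leads $z$ to the target has an arc leaving $S$. Hence $\sum_{u\in S,\,v\notin S}x_{uv}\ge\pi_z$, and so $d^+(S)\ge M$. By P1 the multigraph contains a spanning $M$-graph. By Theorem \ref{lower} it has at least $2(M/2)^n$ in-branchings. $\square$
\end{proof}

Point $\epsilon)$ used very small weights. We now turn to unit weights, where the question is how close an actual system of policies can come to the bound.

\begin{theorem}\label{fixed}
For even $m$ we have $N(n,m)\le(n+1)(m/2)^n$, with equality for $m=2$. Moreover, $N(n,3)\le13\cdot4^{(n-1)/3}$.
\end{theorem}

\begin{proof}
$\alpha)$ A composite of the path system is valid exactly when, for some $0\le i\le n$, the classes $u_1,\ldots,u_i$ step to the left and all others step to the right. For even $m$ each of these $n+1$ patterns arises in $(m/2)^n$ ways.

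\medskip
$\beta)$ Let $A_1,A_2$ be any two valid policies. Order the classes by their distance to $v_0$ under $A_2$. Let the first $i$ classes use $A_2$ and the others use $A_1$. Every object follows $A_1$ until it meets $v_0$ or one of the first $i$ classes, and then follows $A_2$ to the target. This gives $n+1$ valid composites.

\medskip
$\gamma)$ For $m=3$, take a central class and three paths (legs) from it to $v_0$. Let the legs have $L_1,L_2,L_3$ interior classes, where the $L_i$ sum to $n-1$ and differ by at most one. Policy $A_i$ sends the centre along leg $i$ to $v_0$, and sends the classes of the other legs towards the centre. Thus every class of a leg has one outward arc and two inward arcs.

If the centre chooses leg $i$, then validity forces that whole leg outward. In another leg $j$, the $l$ classes nearest to the centre go inward and the rest go outward, for some $0\le l\le L_j$. This can be done in $\sum_l 2^l<2^{L_j+1}$ ways. So there are fewer than $2^{n+1}\sum_i2^{-L_i}$ valid composites. According to the residue of $n-1$ modulo $3$, the number $2^{(n-1)/3}\sum_i2^{-L_i}$ equals $3$, $\frac52\cdot2^{1/3}$ or $2^{5/3}$. Each of these is less than $13/4$. $\square$
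\end{proof}

The case $m=2$, the undirected case and the Eulerian case all suggest that $p(n)=(n+1)2^{-n}$. The factor $n+1$ counts the places at which the path can break into a left part and a right part. The next construction makes most of these places unlikely. It biases the transitions near the two ends towards the middle, and removes the bias in about $\log_2\log_2n$ stages. Each stage needs one pendant class on either side, and each pendant class costs a factor of about $2$.

\begin{theorem}\label{logs}
There is an absolute constant $C$ such that, for every $n\ge128$, some system of $O(\log\log n)$ valid policies with suitable probabilities has
\[
P\ \le\ C(\log_2n)^2\,2^{-n}.
\]
Also, $N(n,m)\le C(\log_2n)^2(m/2)^n$ whenever $m\ge n\ge128$ and $m$ is a power of two.
\end{theorem}

\begin{proof}
$\alpha)$ \emph{Tree systems.} Let $H$ be an undirected tree on $V$, with nonnegative masses $\mu(v)$ of total $1$. For each $z$ of positive mass, let the policy $A_z$ orient $H$ towards $z$ and send $z$ to $v_0$. This policy is valid, and we give it the probability $\mu(z)$.

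A class $u$ then chooses $v_0$ with probability $\mu(u)$. It chooses a neighbour $v$ with probability equal to the mass of the component of $H-u$ that contains $v$. Since $H$ is a tree, the composite is valid exactly when no edge is chosen from both ends.

A \emph{branch} $B$ is a component left after deleting one edge of $H$, and its \emph{top} is the end of that edge in $B$. Let $q$ be the mass of $B$. Let $D$ be the probability that no edge inside $B$ is chosen from both ends. Let $R$ be the probability that this happens and the top does not choose the deleted edge. As the total mass is $1$, both numbers depend only on $B$, its top and its masses. Put
\[
\rho=R/D\le1,\qquad I=4^{|B|}DR .
\]

Let $h=\lfloor n/2\rfloor$, and suppose that $B$ has $h$ classes and mass $1/2$. For even $n$, form $H$ from two copies of $B$ by joining their tops. Then $P=D^2-(D-R)^2\le2DR$. For odd $n$, join both tops to a new class of mass zero. Then $P=DR$. In both cases
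\begin{equation}\label{glue}
P\ \le\ 2I\cdot2^{-n}.
\end{equation}
So it suffices to build such a branch with $I=O(\log^2n)$.

\medskip
$\beta)$ \emph{Two operations.} All branches to which we apply them have $1/4\le q\le1/2$. Primes denote the values after an operation.

An \emph{extension} adds a new top of mass zero, adjacent to the old top. Conditioning on the choice of the new top gives
\[
R'=qR,\qquad D'=qR+(1-q)D.
\]
Write $q=1/2-\eta$ and $r=q/(1-q)$, so that $r\le\exp(-4\eta)$. Since $(1-q)D\le D'\le D$, one extension satisfies
\begin{equation}\label{extrho}
\rho/4\ \le\ \rho'\ \le\ \exp(-4\eta)\,\rho .
\end{equation}
After $L$ extensions, $R$ becomes $q^LR$ and $D$ becomes $(1-q)^L\bigl(D+R\sum_{i=1}^Lr^i\bigr)$. We have $4q(1-q)\le1$, and for $\eta>0$ also $\sum_{i\ge1}r^i=q/(2\eta)\le1/(4\eta)$. Hence $L$ consecutive extensions multiply $I$ by at most
\begin{equation}\label{extI}
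1+\frac{\rho}{4\eta}\quad\text{if }\eta>0,\qquad\qquad 1+L\rho\quad\text{if }\eta=0,
\end{equation}
where $\rho$ is the value before the first of them.

A \emph{fork} of mass $\kappa$, where $0<\kappa\le1/2-q$, adds two classes: a leaf of mass $\kappa$, and a new top of mass zero adjacent to this leaf and to the old top. If the new top chooses the leaf, then the leaf must choose $v_0$. Therefore
\[
q'=q+\kappa,\qquad R'=qR+\kappa^2D,\qquad D'=R'+(1-q-\kappa)D .
\]
It follows that $R'\le qR(1+4\kappa^2/\rho)$ and $D/2\le D'\le qR+(1-q)D$. The last expression is at most $D$, and also at most $(1-q)D(1+\rho)$. As $16q(1-q)\le4$, we obtain
\begin{equation}\label{fork}
\rho/4\le\rho'\le\rho+2\kappa^2,\qquad I'\le4I\,(1+4\kappa^2/\rho)(1+\rho).
\end{equation}

\medskip
$\gamma)$ \emph{The stages.} Define
\[
\eta_j=2^{-2^j-2j}\quad(j\ge1),\qquad \sigma_j=2^{-j}\eta_{j+1}\quad(j\ge0).
\]
Then $\sigma_0=\eta_1=1/16$, and for $j\ge1$
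\begin{equation}\label{par}
\eta_j^2=2^{2-j}\sigma_j,\qquad \sigma_{j-1}/\sigma_j=2^{2^j+3}\ge32 .
\end{equation}
Let $J$ be the largest integer with $4/\sigma_{J-1}\le h$. Since $h\ge64$, we have $J\ge1$.

Start with a single class of mass $7/16$. It has $D=1$, $\rho=7/16$ and $I=7/4$. For $j=1,\ldots,J$, stage $j$ applies extensions until $\rho\le\sigma_j$ holds for the first time, and then applies one fork. The mass of the fork is $\eta_j-\eta_{j+1}$ for $j<J$, and $\eta_J$ for $j=J$.

We claim that stage $j$ begins with
\begin{equation}\label{inv}
q=1/2-\eta_j,\qquad \sigma_j<\rho\le8\sigma_{j-1}=2^{4-j}\eta_j .
\end{equation}
This is true for $j=1$. Assume it for $j$. By (\ref{extrho}), the extensions terminate with $\sigma_j/4<\rho\le\sigma_j$. The fork has $\kappa\le\eta_j$, so by (\ref{fork}) and (\ref{par}) the stage ends with
\[
\sigma_{j+1}<\sigma_j/16<\rho\le\sigma_j+2\eta_j^2\le5\sigma_j .
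\]
This proves the claim. After stage $J$ we have $q=1/2$ and $\rho\le5\sigma_J$.

\medskip
$\delta)$ \emph{The size.} By (\ref{extrho}), (\ref{par}) and (\ref{inv}), the number of classes added in stage $j$ is at most
\[
3+\frac{\ln(8\sigma_{j-1}/\sigma_j)}{4\eta_j}
=3+\frac{(2^j+6)\ln2}{4\eta_j}
\le3+\frac{2\ln2}{\sigma_{j-1}}\le\frac{2}{\sigma_{j-1}} .
\]
Here we used $2^j+6\le4\cdot2^j$, $2^j/\eta_j=2/\sigma_{j-1}$ and $1/\sigma_{j-1}\ge16$. By (\ref{par}), the branch after stage $J$ has at most $1+\sum_{j=1}^J2/\sigma_{j-1}\le4/\sigma_{J-1}\le h$ classes. Complete it to exactly $h$ classes by extensions. These have $\eta=0$.

\medskip
$\epsilon)$ \emph{The probability.} The fork of stage $j$ is applied when $\sigma_j/4<\rho\le\sigma_j\le2^{-j}$. By (\ref{extI})--(\ref{inv}), the whole stage multiplies $I$ by at most
\[
(1+2^{2-j})\cdot4\,(1+2^{6-j})(1+2^{-j})\ \le\ 4\exp(69\cdot2^{-j}).
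\]
The maximality of $J$ gives $h\sigma_J<4$. So by (\ref{extI}) the final extensions multiply $I$ by at most $1+5h\sigma_J\le21$. Altogether,
\[
I\ \le\ \tfrac74\cdot21\cdot\exp(69)\cdot4^J .
\]
Since $2^{2^J}\le1/\eta_J\le1/\sigma_{J-1}\le n$, we have $4^J\le(\log_2n)^2$. Now (\ref{glue}) gives the stated bound on $P$. No attempt has been made to reduce the constant.

The tree has $2J+2=O(\log\log n)$ classes of positive mass, and this is the number of policies. All masses are multiples of $\eta_J$, and $1/\eta_J$ is a power of two not exceeding $n$. If $m\ge n$ is a power of two, we can therefore take $m\mu(z)$ copies of each $A_z$. These $m$ policies have exactly $m^nP$ valid composites. $\square$
\end{proof}

\section{Conclusion}
Combining correct treatment standards class by class need not produce a correct standard, but the loss has a definite limit. A fraction of at least $2^{1-n}$ of the composites always leads every object to the target class, regardless of the number of institutions. For two institutions the worst fraction is $(n+1)2^{-n}$. More institutions cannot change its exponential rate, although they can reduce the factor $n+1$ to a squared logarithm. In graph terms, these results determine the growth rate of the least number of in-branchings of a rooted $m$-arc-connected digraph for every even $m$, and its order of magnitude for $m=3$.

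The weighted inequality of Theorem \ref{lower} is exact for all $n$ and $m$, but two questions about unit weights are not settled here. For odd $m\ge5$, the growth rate of $N(n,m)$ is only located between $b_m$ and the value $(m+1)/2$ given by the path system. Also, $2^np(n)$ is only located between $2$ and $O(\log^2n)$, and we do not know whether it is bounded.

\end{document}
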